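# The Price of a Single Sample Path: Trading Configurations and Memory Against Path Length in Off-policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar search a class of Gibbs policies in a large model-free Markov decision process (MDP) using one sample path, so that the system is configured only once. We determine what this economy costs. We consider the average reward case of their objective, with $k$ bounded policy parameters, bounded features, target policies that mix in time $H$, and arbitrarily large finite state spaces. An algorithm may install behaviour policies adaptively, and these may have memory, provided that their memory states number at most $M$ in total. A stationary policy counts as one. We prove that the worst-case path length needed for expected suboptimality $\delta\le 2^{-10}$ is
$$(1/\delta)^{\Theta(HM^{-2/k})},$$
up to factors polynomial in $M$, $k$, $H$ and $1/\delta$, with absolute constants in the exponent. For fixed $k$ and $\delta$, a path of length polynomial in $H$ suffices if and only if $M=\Omega((H/\log H)^{k/2})$. For stationary behaviour policies and a fixed policy class with a convex parameter set, we also find the exact exponent as $H\to\infty$ and $\delta\to0$ in two cases. With one configuration and finitely many feature profiles, it is a channel capacity. With any fixed number of configurations and state-independent features, it is a Kullback–Leibler covering radius.

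## 1 Summary of Notation

We write $[K]=\{1,\dots,K\}$, and $I_E$ for the indicator of an event $E$. Logarithms are natural unless a base is shown. For distributions $p,q$ on a finite set,
$$\|p-q\|_{TV}=\max_E|p(E)-q(E)|,\qquad \mathrm{KL}(p\|q)=\sum_a p(a)\log\frac{p(a)}{q(a)} .$$
The $x$-th coordinate vector is $e_x$. A *word* is a finite sequence, $|z|$ is the length of the word $z$, and $\varnothing$ is the empty word. The letters $c$ and $C$ denote positive absolute constants.

## 2 Introduction and Preliminaries

We work with a finite MDP $(\mathbb S,\mathbb A,R,P)$ with rewards in $[0,1]$ and an arbitrary initial distribution. The learner knows $\mathbb S$, $\mathbb A$ and a feature map $\psi:\mathbb S\times\mathbb A\to\mathbb R^k$, but neither $P$ nor $R$. It searches among the Gibbs policies
$$\pi_w(a|s)=\frac{\exp(w^\top\psi(s,a))}{\sum_{a'}\exp(w^\top\psi(s,a'))},\qquad w\in\mathbb W .$$
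Let $P_w$ be the transition matrix under $\pi_w$, and $R^w$ the vector of expected one-step rewards.

⊛ **Assumption (A1)** *$\mathbb W$ is a compact subset of $[-\omega,\omega]^k$, and $\|\psi(s,a)\|_1\le1$ for all $s,a$.*

⊛ **Assumption (A2)** *Each $P_w$, $w\in\mathbb W$, is irreducible and aperiodic, with stationary distribution $\nu_w$. For a known integer $H\ge2$ and all $w,s,t$,*
$$\|P_w^t(s,\cdot)-\nu_w\|_{TV}\le e^{-\lfloor t/H\rfloor}.$$

No bound is placed on $|\mathbb S|$. Policies are parametrized in order to avoid dependence on the number of states, and we study guarantees that are free of it.

### 2.1 The Control Problem of Interest

Joseph and Bhatnagar [1] maximize $\mathbb E_{\nu_w}[L(h_{w|w})]$. Here $h_{w|w}$ is the $\nu_w$-weighted projection of the $\gamma$-discounted value function $V^w$ onto a set of prediction features, and $L$ is bounded and continuous.

Take the constant function as the only prediction feature. Then $h_{w|w}$ is the constant $\nu_w^\top V^w=\nu_w^\top R^w/(1-\gamma)$. Let $L$ multiply by $1-\gamma$ and clip to $[0,1]$. Their problem then takes the following form.

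**Problem Statement:**
$$\text{Find } w^*\in\arg\max_{w\in\mathbb W}J(w),\qquad J(w)=\nu_w^\top R^w. \tag{1}$$

The *loss* of an algorithm with output $\hat w\in\mathbb W$ is $J(w^*)-\mathbb E[J(\hat w)]$. Lower bounds for (1) apply to the general problem of [1]. Our upper bounds concern (1) only.

### 2.2 Behaviour Policies and Their Cost

A *behaviour policy* consists of a finite set of memory states, an initial memory state, and a kernel $q(a,i'|s,i)$. In state $s$ with memory $i$, it draws an action $a$ and the next memory state $i'$. It need not be a Gibbs policy, and it may use the whole state. A stationary policy has one memory state.

An algorithm observes one path of $n$ transitions, including the rewards and memory states. After seeing $s_t$, it may *install* a new behaviour policy, and it must do so at $t=0$. The times and the policies may depend on everything observed so far and on private randomness.

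The algorithm has *budget* $M$ if the numbers of memory states, summed over all installations, never exceed $M$. Budget $M$ thus allows $M$ stationary configurations, or one controller with $\log_2M$ bits of memory, or a combination. The algorithm's own storage and computation are unrestricted.

For a given family of instances, let $n^*(M)$ be the least $n\ge1$ for which some algorithm with budget $M$ has loss at most $\delta$ on every instance. Define $n^*_{\rm st}(M)$ in the same way with only stationary behaviour policies allowed. Clearly $n^*(M)\le n^*_{\rm st}(M)$.

### 2.3 Motivation

The method of [1] is designed for systems that are expensive to reconfigure, and one of its benchmarks is the number of configurations used. It has budget $M=1$. Its convergence theorem concerns an infinite path and a surrogate objective that depends on the behaviour policy. This leaves three questions open. How long must the path be to optimize the true objective? How much do further configurations, or memory in the behaviour policy, help? Which behaviour policy is best?

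A single behaviour policy is known to be costly. Xiao et al. [2] use a combination lock to prove exponential lower bounds for learning an unrestricted optimal policy from logged data. For a given pair of behaviour and target policies, Hu and Wager [3] and Mehrabi and Wager [4] obtain minimax evaluation rates in terms of policy overlap and mixing time. These results do not address a learner that installs many behaviour policies in order to search a parametric class.

Several deployments are considered by Huang et al. [5]. In $d$-dimensional linear MDPs with horizon $H$, they show that $\Omega(dH)$ deterministic deployments, or $\tilde\Omega(H)$ arbitrary ones, are needed for polynomial sample size. Their model restricts the dynamics, whereas ours restricts the policy class.

Closest in spirit is the work of Mutti et al. [6], who cover a policy space by representatives that are close in Rényi divergence. Their cover is computed for a known environment, and their hardness result is computational. Papini et al. [7] and Eldowa et al. [8] share samples among policies, and [8] gives regret bounds in terms of information capacities. There, as in agnostic reinforcement learning [9, 10], the policy may change in every round.

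**Goal of the Paper:** *To determine the path length needed to solve (1) as a function of the budget, over all algorithms.*

Theorem 1 does this for $\mathbb W=[-1,1]^k$, up to polynomial factors and absolute constants in the exponent. Theorem 2 gives the exact exponent for stationary behaviour policies in the two cases named in the abstract. We know of no earlier lower bound that trades configurations or behaviour memory against path length for such a class.

Several ingredients are borrowed. Hiding a latent process behind many observations is a device from [9, 10]. The count of distinguishable parameters is familiar from universal coding [11], and we obtain it by standard random coding [12]. The estimator combines the partial-history weights of [3] with the truncation argument of Chatterjee and Diaconis [13].

The lower bound rests on a repeated test. The MDP pays only after many consecutive blocks of actions look like the output of one secret policy. Each memory state can imitate only a few candidate policies over one block. Every remaining candidate is then exponentially unlikely to be imitated over many blocks, however the memory evolves.

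## 3 Proposed Construction and Algorithm

### 3.1 A Family of Hard MDPs

Let $\mathbb X$ be a finite set of *contexts*, with features $\psi(x,a)$ and the corresponding Gibbs policies $\pi_w(a|x)$. Let $Q_w$ be the law of independent pairs $(x,a)$ with $x$ uniform on $\mathbb X$ and $a\sim\pi_w(\cdot|x)$.

A *$(K,\ell,\varepsilon)$-code* consists of $w^1,\dots,w^K\in\mathbb W$ and disjoint sets $D_1,\dots,D_K\subset(\mathbb X\times\mathbb A)^\ell$ such that $Q_{w^j}(D_j)\ge1-\varepsilon$ for every $j$.

Fix such a code with $0<\varepsilon<1/4$, fix integers $B,n\ge1$, and put $T=B\ell$. Split each word in $(\mathbb X\times\mathbb A)^T$ into $B$ consecutive blocks of length $\ell$. The word *passes test $j$* if at least $(1-2\varepsilon)B$ of its blocks lie in $D_j$. Since $1-2\varepsilon>1/2$, a word passes at most one test.

Let $\beta_j(w)$ be the $Q_w$-probability of passing test $j$. Markov's inequality for the number of blocks outside $D_j$, and the disjointness of the tests, give
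$$\beta_j(w^j)\ge\tfrac12,\qquad \sum_{j}\beta_j(w)\le1\quad\text{for all } w. \tag{2}$$

Let $\mathbb Y$ be the set of words over $\mathbb X\times\mathbb A$ of length at most $T$. Identify $\mathbb Y$ with a cyclic group, so that its elements can be added. Put
$$\Lambda=K(n+1)^2,\qquad \mathbb S=\mathbb X\times[\Lambda]\times\mathbb Y,\qquad \psi((x,u,y),a)=\psi(x,a).$$
We call $u$ the *label* of the state.

For $j\in[K]$ and $g:[\Lambda]\to\mathbb Y$, define an MDP $\mathcal M_{j,g}$ as follows. The *hidden word* of $s=(x,u,y)$ is $z=y-g(u)$. When action $a$ is taken in $s$:

1. The reward is $1$ if $|z|=T$ and $z$ passes test $j$. Otherwise it is $0$.
2. With probability $1/H$ a *reset* occurs and $z'=\varnothing$. Otherwise $z'$ is $z$ followed by $(x,a)$ if $|z|<T$, and $z'=z$ if $|z|=T$.
3. Fresh uniform $x'$ and $u'$ are drawn, and the next state is $(x',u',z'+g(u'))$.

The initial state has the same law $\mu_0$ as the state after a reset.

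The *blank MDP* has the same states, actions and features. Its states are independent and uniform on $\mathbb S$, and its rewards are zero.

Fix $\theta\in(0,1)$. A behaviour policy *covers* $j$ if it has a memory state from which, in $\ell$ steps of the blank MDP, it produces a context–action word in $D_j$ with probability greater than $\theta$.

**Lemma 1.** *Every $\mathcal M_{j,g}$ satisfies (A2). Consider an algorithm with path length $n$ and budget $M$. Suppose that, in the blank MDP, the policies it installs cover at most $K_0$ indices in total. Then on some $\mathcal M_{j,g}$ its loss is at least*
$$\frac14\Big(1-\frac1H\Big)^{B\ell}\left(\frac{K-K_0-M-4}{K}-n\,2^B\theta^{(1-2\varepsilon)B}\right). \tag{3}$$

*Proof:* Gibbs policies give every action positive probability, so every state can be reached after a reset. Hence $P_w$ is irreducible. It is aperiodic because states with empty hidden word have self-loops. Every row of $P_w$ dominates $\mu_0/H$, so the distance to stationarity after $t$ steps is at most $(1-1/H)^t$. This proves (A2).

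We prove (3) through four observations.

*Observation 1: In $\mathcal M_{j,g}$ we have $J(w)=\kappa\beta_j(w)$, where $\kappa=(1-1/H)^T$.*

In the stationary chain, the hidden word has length $T$ exactly when the last $T$ transitions contain no reset. This has probability $\kappa$. Given the reset times, the letters of the word have law $Q_w$. In particular, $J$ does not depend on $g$.

Now run the algorithm in the blank MDP, with states $(x_t,u_t,y_t)$. Alongside it, toss independent reset coins and compute words $z_t$ by rule 2, starting from $z_0=\varnothing$. The algorithm sees neither the coins nor the words.

Call $\{t,\dots,t+T-1\}\subset\{0,\dots,n-1\}$ a *window* if $z_t=\varnothing$ and none of the next $T$ transitions is a reset. Windows are disjoint, and every $z_t$ of length $T$ is the context–action word of a window. Call $j$ *found* if the word of some window passes test $j$.

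*Observation 2: Fix $j$, and let $g$ be uniformly random. The runs in $\mathcal M_{j,g}$ and in the blank MDP can be coupled so that their outputs agree whenever $u_0,\dots,u_n$ are distinct and $j$ is not found.*

Use the same contexts, labels, coins and internal randomness in both runs. Reveal each value of $g$ when it is first needed. If $u_t$ is new, set $g(u_t)$ equal to $y_t$ minus the current hidden word. Since $y_t$ is fresh and uniform, this value is uniform given the past, as required. The state displayed is then $(x_t,u_t,y_t)$. By induction, the runs agree until a label repeats or a nonzero reward occurs. Neither happens on the stated event.

*Observation 3: For $1\le t\le n-T$, let $E_{t,j}$ be the event, in the blank run, that*

- *no installation occurs at times $t,\dots,t+T-1$,*
- *the policy in force does not cover $j$, and*
- *the word produced at these times passes test $j$.*

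*Then $\Pr(E_{t,j})\le p$, where $p=2^B\theta^{(1-2\varepsilon)B}$.*

Condition on the history just before $s_t$ is drawn. It determines the policy $q$ in force and its memory state. We may assume that $q$ does not cover $j$.

Let $q$ continue uninterrupted for $T$ steps, with the same states and random numbers as the actual run. On $E_{t,j}$ this continuation equals the actual run. In the continuation, each block starts from some memory state of $q$ and receives fresh uniform states. Given the preceding history, it therefore lies in $D_j$ with probability at most $\theta$.

Thus any specified set of $\lceil(1-2\varepsilon)B\rceil$ blocks lies entirely in $D_j$ with probability at most $\theta^{(1-2\varepsilon)B}$. There are at most $2^B$ such sets.

*Observation 4: The expected number of found indices is at most $K_0+M+nKp$.*

There are at most $M$ installations, so at most $M$ windows contain one. Each of these windows passes at most one test. Any other found index $j$ is either covered by an installed policy, or else some $E_{t,j}$ occurs. Now apply Observation 3.

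To finish, let $\hat w$ be the output of the blank run. By (2), at most three indices have $\beta_j(\hat w)>1/4$. For every other $j$, Observation 1 and (2) show that $\hat w$ is suboptimal by at least $\kappa/4$ in $\mathcal M_{j,g}$. A label repeats with probability at most $(n+1)^2/\Lambda=1/K$.

Suboptimality is nonnegative. By Observations 2 and 4, the loss averaged over uniform $j$ and $g$ is therefore at least
$$\frac\kappa4\left(\frac{K-(K_0+M+nKp)-3}{K}-\frac1K\right).$$
This equals (3), and some pair $(j,g)$ has at least the average loss. ∎

The next lemma supplies the codes.

**Lemma 2.** *Let $\mathbb W=[-1,1]^k$ and $1\le d\le k$. Take $\mathbb X=[d]$, $\mathbb A=\{-1,1\}$ and $\psi(x,a)=a\,e_x$. If $\ell\ge20d\,(32K)^{2/d}$, then a $(K,\ell,1/8)$-code exists.*

*Proof:* Here $\pi_w(a|x)=e^{aw_x}/(2\cosh w_x)$. The second derivative of $\log\cosh$ is at least $0.41$ on $[-1,1]$. Hence, for $v,w\in\mathbb W$,
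$$\sum_a\sqrt{\pi_w(a|x)\pi_v(a|x)}=\frac{\cosh\frac{w_x+v_x}2}{\sqrt{\cosh w_x\cosh v_x}}\le e^{-(w_x-v_x)^2/20}\le1-\frac{(w_x-v_x)^2}{25}.$$
The last step uses $e^{-t}\le1-0.8t$ on $[0,0.2]$. Averaging over $x$ and taking $\ell$ independent letters gives
$$\sum_{|z|=\ell}\sqrt{Q_w(z)Q_v(z)}\le\exp\Big(-\frac{\ell}{25d}\sum_{x=1}^d(w_x-v_x)^2\Big). \tag{4}$$
For fixed $w$ and uniform $v\in\mathbb W$, Gaussian integration bounds the mean of the right side by
$$\Big(\tfrac12\sqrt{25\pi d/\ell}\Big)^d\le(20d/\ell)^{d/2}\le\frac1{32K}.$$

Draw $w^1,\dots,w^{2K}$ independently and uniformly. Let $D_j$ consist of the words $z$ with $Q_{w^j}(z)>Q_{w^i}(z)$ for all $i\ne j$. These sets are disjoint, and
$$Q_{w^j}(D_j^c)\le\sum_{i\ne j}\sum_{|z|=\ell}\sqrt{Q_{w^i}(z)Q_{w^j}(z)} .$$
The right side has mean at most $1/16$. So for some draw the average error over $j$ is at most $1/16$. At least $K$ indices then have error at most $1/8$, and we keep $K$ of them. ∎

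### 3.2 Estimation of the Objective Function

We first record a property of Gibbs policies. If $\|w-v\|_\infty\le r$, then in every state
$$\mathrm{KL}(\pi_w(\cdot|s)\,\|\,\pi_v(\cdot|s))\le\frac{r^2}2,\qquad \max_a\log\frac{\pi_w(a|s)}{\pi_v(a|s)}-\min_a\log\frac{\pi_w(a|s)}{\pi_v(a|s)}\le2r. \tag{5}$$
To see this, put $f(a)=(w-v)^\top\psi(s,a)\in[-r,r]$ and $F(t)=\log\sum_a\pi_v(a|s)e^{tf(a)}$. The log ratio is $f-F(1)$. The divergence is $F'(1)-F(1)=\int_0^1tF''(t)\,dt$, and $F''\le r^2$ because it is a variance of $f$.

Call strictly positive stationary policies $q_1,\dots,q_m$ a *$(\Delta,b)$-design* if each $w\in\mathbb W$ has an index $i(w)$ such that, in every state,

- $\mathrm{KL}(\pi_w(\cdot|s)\|q_{i(w)}(\cdot|s))\le\Delta$, and
- the values of $\log(\pi_w(a|s)/q_{i(w)}(a|s))$, $a\in\mathbb A$, lie in an interval of length $b$.

For $\delta\in(0,1)$, set
$$\eta=\delta/10,\qquad \tau=H\lceil\log(1/\eta)\rceil+1,\qquad \log U=\tau\Delta+b\sqrt{\tau\log(1/\eta)}. \tag{6}$$
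Choose an $(\eta/\tau)$-net $\mathbb W_0\subset\mathbb W$ in the sup norm with $|\mathbb W_0|\le\lceil2\omega\tau/\eta\rceil^k$. Put
$$N=\lceil4U\eta^{-2}\log(2|\mathbb W_0|/\eta)\rceil .$$

> **Algorithm 1**
>
> 1. For $i=1,\dots,m$, install $q_i$ and record $N$ consecutive segments of $\tau$ transitions.
> 2. For each $w\in\mathbb W_0$ and each segment recorded under $q_{i(w)}$, compute $\varrho=\prod_t\pi_w(a_t|s_t)/q_{i(w)}(a_t|s_t)$ over the segment. Put $Y=\varrho\,I_{\{\varrho\le U\}}\,r_{\rm last}$, where $r_{\rm last}$ is the segment's last reward.
> 3. Let $\hat J(w)$ be the average of these $N$ values. Output a maximizer of $\hat J$ over $\mathbb W_0$.

**Lemma 3.** *Under (A1) and (A2), Algorithm 1 with a $(\Delta,b)$-design has budget $m$, path length $m\tau N$ and loss at most $\delta$.*

*Proof:* Run $\pi_w$ for one segment from any state. By (A2), the mean of $r_{\rm last}$ is within $\eta$ of $J(w)$.

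If $\|w-v\|_\infty\le\eta/\tau$, then (5) and Pinsker's inequality bound the one-step distance between the action distributions by $\eta/(2\tau)$. The laws of a segment then differ by at most $\eta/2$, so $|J(w)-J(v)|\le3\eta$. Restricting the search to $\mathbb W_0$ thus loses at most $3\eta$.

Fix $w\in\mathbb W_0$. Under $\pi_w$, each summand of $\log\varrho$ has conditional mean at most $\Delta$ and conditional range at most $b$. The Azuma–Hoeffding inequality and (6) give $\Pr_w(\varrho>U)\le\eta$.

By change of measure, the mean of $Y$ given the history before its segment is $\mathbb E_w[I_{\{\varrho\le U\}}r_{\rm last}]$, computed from the segment's first state. This conditional mean $\bar Y$ lies in $[0,1]$ and is within $2\eta$ of $J(w)$.

Since $0\le Y\le U$, the conditional variance of $Y$ is at most $U$. For $|\lambda|\le1/U$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ bounds the conditional mean of $e^{\lambda(Y-\bar Y)}$ by $e^{\lambda^2U}$. Iterating over the segments with $\lambda=\pm\eta/(2U)$ gives
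$$\Pr\big(|\hat J(w)-J(w)|>3\eta\big)\le2e^{-N\eta^2/(4U)}\le\eta/|\mathbb W_0| .$$
With probability at least $1-\eta$, all estimates are therefore within $3\eta$, and the output is suboptimal by at most $9\eta$. As $0\le J\le1$, the loss is at most $10\eta=\delta$. ∎

### 3.3 The Trade-off Between Budget and Path Length

We can now prove the main result.

**Theorem 1.** *Let $k,M\ge1$, $H\ge2$ and $0<\delta\le2^{-10}$. For the family of all finite instances that satisfy (A1) and (A2) with $\mathbb W=[-1,1]^k$,*
$$(2M)^{-5}\Big(\frac1\delta\Big)^{cHM^{-2/k}}\le n^*(M)\le n^*_{\rm st}(M)\le CMkH^2\Big(\frac1\delta\Big)^{4+12HM^{-2/k}} . \tag{7}$$
*The lower bound holds already with two actions. The upper bound is attained with Gibbs behaviour policies chosen in advance.*

*Proof:* For the lower bound, let $d=\min\{k,\lceil\log_2(2M)\rceil\}$. Then
$$M^{1/d}\le2M^{1/k},\qquad d\le3\log(2M).$$
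Put
$$\theta=16^{-d},\qquad K=4M\,16^d,\qquad \ell=\lceil20d(32K)^{2/d}\rceil .$$
Since $(32K)^{2/d}=2^8(128M)^{2/d}\le2^{24}M^{2/k}$, we have $\ell\le2^{29}dM^{2/k}$. Take the $(K,\ell,1/8)$-code of Lemma 2.

The sets $D_j$ are disjoint. From any one memory state, fewer than $1/\theta$ of them can have probability greater than $\theta$. Every algorithm with budget $M$ therefore satisfies the hypothesis of Lemma 1 with $K_0=M/\theta=K/4$. Moreover,
$$M+4\le K/4,\qquad 2^B\theta^{3B/4}=2^{B-3dB}\le e^{-dB}.$$
Choose
$$B=\left\lfloor\frac{H}{2\ell}\log\frac1{32\delta}\right\rfloor ,$$
so that $(1-1/H)^{B\ell}\ge e^{-2B\ell/H}\ge32\delta$.

If $B\ge1$ and $n\le e^{dB}/4$, then (3) is at least $\frac14\cdot32\delta\cdot(\frac12-\frac14)=2\delta$. Hence $n^*(M)>e^{dB}/4$. This also holds trivially when $B=0$. As $32\delta\le\sqrt\delta$,
$$\log n^*(M)\ge\frac{dH}{4\ell}\log\frac1\delta-d-\log4\ge2^{-31}HM^{-2/k}\log\frac1\delta-5\log(2M).$$
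This is the lower bound in (7). We have not tried to optimize $c$.

For the upper bound, let $h=\lfloor M^{1/k}\rfloor$. Split $\mathbb W$ into $m=h^k\le M$ equal cubes and use the Gibbs policies at their centres. By (5), they form an $(r^2/2,2r)$-design with $r=1/h\le2M^{-1/k}$. Since $\tau\le2H\log(1/\delta)$,
$$\log U=\frac{\tau r^2}2+2r\sqrt{\tau\log(1/\eta)}\le\frac32\tau r^2+\log\frac1\eta\le12HM^{-2/k}\log\frac1\delta+\log\frac{10}\delta .$$
Also $\log(2|\mathbb W_0|/\eta)=O(k\log(H/\delta))$. The path length in Lemma 3 is thus
$$O\Big(MkH\log(1/\delta)\log(H/\delta)\,(1/\delta)^{3+12HM^{-2/k}}\Big),$$
which gives (7). ∎

In particular, $\log n^*(M)=\Theta(HM^{-2/k}\log(1/\delta))$ whenever $HM^{-2/k}$ exceeds a large enough absolute multiple of $\log(2MkH)$. In this range, adaptivity, memory and behaviour policies outside the Gibbs class together improve the exponent by at most a constant factor.

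**Corollary 1.** *In the setting of Theorem 1, fix $k$ and $\delta$, and let $M$ depend on $H$. Then $n^*(M)$ is bounded by a polynomial in $H$ if and only if $M=\Omega((H/\log H)^{k/2})$.*

*Proof:* Suppose $M\ge\alpha(H/\log H)^{k/2}$ for a constant $\alpha>0$. Use only the budget $\lceil\alpha(H/\log H)^{k/2}\rceil$. The upper bound in (7) is then polynomial in $H$.

Conversely, suppose $n^*(M)\le H^{O(1)}$. There is nothing to prove for those $H$ with $M>H^{k/2}$. For the others, the lower bound in (7) gives $HM^{-2/k}=O(\log H)$. ∎

**Remark 1.** The budget can also be spent entirely on memory. Let $n_0=m\tau N$. Use one controller that starts in memory state $1$ and plays $q_i$ in memory state $i$. At each step it moves from $i<m$ to $i+1$ with probability $\eta/n_0$, independently of everything else.

By a union bound, all sojourns last at least $\tau N$ steps with probability at least $1-\eta$. By Markov's inequality, memory state $m$ is reached within $(m-1)n_0/\eta^2$ steps with probability at least $1-\eta$. Given the sojourn times, the proof of Lemma 3 applies to the first $\tau N$ steps of each sojourn.

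So one installation and $mn_0/\eta^2$ transitions give loss at most $1.2\delta$. After rescaling $\delta$, Corollary 1 therefore also holds for algorithms that install only once. A single sample path of polynomial length suffices exactly when the behaviour policy may have $\frac k2\log_2(H/\log H)-O(1)$ bits of memory.

**Remark 2.** The lower bound also holds for the usual discounted objective. In $\mathcal M_{j,g}$, the expected reward at time $t$ under $\pi_w$ is $0$ for $t<T$ and $\kappa\beta_j(w)$ afterwards. Hence $(1-\gamma)\mu_0^\top V^w=\gamma^T\kappa\beta_j(w)$. For $\gamma=1-1/H$, this replaces $\kappa$ by $\kappa^2$ in Lemma 1, and $c$ by $c/2$ in (7).

### 3.4 Choice of the Behaviour Policy

We now fix the policy class and determine the constant in the exponent.

⊛ **Assumption (A3)** *The set $\mathbb W$ is convex. A finite action set $\mathbb A$, a finite context set $\mathbb X$ and features $\psi(x,a)$ are fixed. Each state $s$ has a known context $x(s)$, and $\psi(s,a)=\psi(x(s),a)$. For every $x$, the set $\Pi_x=\{\pi_w(\cdot|x):w\in\mathbb W\}$ has more than one point.*

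Define the covering radius
$$\Gamma_m=\max_{x}\ \inf_{q_1,\dots,q_m}\ \sup_{p\in\Pi_x}\ \min_{i\le m}\mathrm{KL}(p\|q_i),$$
where the $q_i$ range over all distributions on $\mathbb A$. For a strictly positive policy $q(a|x)$, define
$$\Gamma(q)=\max_x\max_{p\in\Pi_x}\mathrm{KL}(p\|q(\cdot|x)).$$

**Theorem 2.** *Fix a policy class satisfying (A1) and (A3), and consider all its finite instances satisfying (A2). Let $H\to\infty$ and $\delta\to0$, at any relative rates.*

*(i) If $m=1$, or if $|\mathbb X|=1$ and $m$ is any fixed positive integer, then*
$$\log n^*_{\rm st}(m)=(\Gamma_m+o(1))\,H\log(1/\delta).$$

*(ii) If the whole path must be generated by a prescribed strictly positive policy $q(a|x)$, then the least sufficient path length $n_q$ satisfies*
$$\log n_q=(\Gamma(q)+o(1))\,H\log(1/\delta).$$

*Proof:* We begin with the upper bounds. For fixed $\Delta$, $b$ and $m$, Lemma 3 gives
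$$\log n\le\tau\Delta+b\sqrt{\tau\log(1/\eta)}+O(\log(H/\delta))=(\Delta+o(1))H\log(1/\delta).$$
In (ii), take $\Delta=\Gamma(q)$. In (i), choose distributions that nearly attain the infimum in $\Gamma_m$, separately for each context when $m=1$. Mixing them with weight $\xi$ of the uniform distribution makes them positive and adds at most $\log(1/(1-\xi))$ to each divergence. So any $\Delta>\Gamma_m$ is available. In both parts $b$ is finite, by compactness of $\mathbb W$.

For the lower bound in (i), we may assume $\Gamma_m>0$. Fix $0<\alpha<\Gamma_m$ and a context $x$ attaining the maximum. We use Lemma 1 with this context alone.

*Step 1: There are distinct $p_1,\dots,p_K\in\Pi_x$ such that, for all $q_1,\dots,q_m$, at least $m+5$ indices $j$ satisfy $\min_i\mathrm{KL}(p_j\|q_i)>\alpha$.*

The set $\Pi_x$ is connected and has more than one point, so it has no isolated points. Fix $(q_1,\dots,q_m)$. The set of $p\in\Pi_x$ with $\min_i\mathrm{KL}(p\|q_i)>\alpha$ is nonempty. It is relatively open because KL is lower semicontinuous, so it is infinite. Choose $m+5$ of its points.

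By lower semicontinuity again, these points work for all tuples in a neighbourhood of $(q_1,\dots,q_m)$. Finitely many such neighbourhoods cover the compact set of tuples. Take the union of the corresponding points.

*Step 2: The code.*

For $\xi\in(0,1/4)$, let $D_j$ consist of the words of length $\ell$ whose empirical action distribution $\hat p$ satisfies
$$|\hat p(a)-p_j(a)|\le\xi p_j(a)\quad\text{for all }a.$$
These sets are disjoint when $\xi$ is small. Each $p_j$ is strictly positive, so by the law of large numbers we may fix $\ell\ge(\log2)/\xi$ for which they form a $(K,\ell,\xi)$-code.

In the blank MDP, a stationary policy $q$ produces independent actions with law $\bar q=|\mathbb S|^{-1}\sum_sq(\cdot|s)$. Suppose $\mathrm{KL}(p_j\|\bar q)>\alpha$. If $\bar q$ vanishes somewhere, then $D_j$ has probability zero under $\bar q$. Otherwise, for each word in $D_j$,
$$\begin{aligned}\sum_a\hat p(a)\log\frac{p_j(a)}{\bar q(a)}&\ge(1-\xi)\sum_ap_j(a)\log\frac1{\bar q(a)}-(1+\xi)\sum_ap_j(a)\log\frac1{p_j(a)}\\&\ge(1-\xi)\alpha-2\xi\log|\mathbb A|=:\alpha' .\end{aligned}$$
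Summing the resulting likelihood ratio bound over $D_j$ shows that $D_j$ has probability at most $\theta:=e^{-\ell\alpha'}$ under $\bar q$. Thus $q$ does not cover $j$. By Step 1, any $m$ stationary policies cover at most $K_0=K-m-5$ indices.

*Step 3: Application of Lemma 1.*

Put $\alpha''=(1-2\xi)\alpha'-\xi$, and take $\xi$ small enough that $\alpha''>0$. Then $2^B\theta^{(1-2\xi)B}\le e^{-B\ell\alpha''}$. Choose
$$B=\left\lfloor\frac{H-1}{\ell}\log\frac1{16K\delta}\right\rfloor ,$$
so that $(1-1/H)^{B\ell}\ge e^{-B\ell/(H-1)}\ge16K\delta$.

If $n\le e^{B\ell\alpha''}/(2K)$, then (3) with $M=m$ is at least $4K\delta\,(\frac1K-\frac1{2K})=2\delta$. Since $K$ and $\ell$ do not depend on $H$ or $\delta$,
$$\log n^*_{\rm st}(m)\ge B\ell\alpha''-\log(2K)=(\alpha''-o(1))H\log(1/\delta).$$
Let $\xi\to0$ and then $\alpha\uparrow\Gamma_m$. This proves (i).

For the lower bound in (ii), fix $0<\alpha<\Gamma(q)$ and a context $x$ attaining $\Gamma(q)$. As in Step 1, infinitely many $p\in\Pi_x$ satisfy $\mathrm{KL}(p\|q(\cdot|x))>\alpha$. Choose six of them, and repeat Steps 2 and 3 with $K=6$, $M=1$ and $K_0=0$. ∎

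The redundancy–capacity theorem [14] states that $\inf_q\sup_{p\in\Pi_x}\mathrm{KL}(p\|q)$ equals the supremum, over priors on $w$, of the mutual information between $w$ and an action drawn from $\pi_w(\cdot|x)$. So $\Gamma_1$ is the largest Shannon capacity, over contexts, of the channel from parameters to actions. For a single sample path, the best exponent is attained by playing the capacity-achieving output distribution in each context.

## 4 An Illustration

Take one context, $\mathbb A=\{0,1\}$, $\psi(a)=a$ and $\mathbb W=[-\omega,0]$. The probability of action $1$ ranges over $[p_0,1/2]$, where $p_0=1/(1+e^\omega)$. Identify each policy with this probability. By convexity of KL,
$$\Gamma(q)=\max\{\mathrm{KL}(p_0\|q),\ \mathrm{KL}(\tfrac12\|q)\}.$$

We compare three behaviour policies. The first is uniform, as in the chain walk experiment of [1]. The second minimizes $\sup_{w,a}|\pi_w(a)/q(a)-1|$, the measure of closeness in Theorem 2 of [1], which gives the midpoint $q=(p_0+\frac12)/2$. The third minimizes $\Gamma(q)$ by making the two divergences equal.

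As $\omega\to\infty$, these divergences tend to $-\log(1-q)$ and $-\frac12\log(4q(1-q))$. The limiting values are as follows.

| Behaviour policy | $q$ | Exponent $\Gamma(q)$ |
|---|---|---|
| Uniform | $1/2$ | $\log2\approx0.693$ |
| Smallest ratio deviation | $1/4$ | $\log\frac43\approx0.288$ |
| Capacity-achieving | $1/5$ | $\log\frac54\approx0.223$ |

Fix a large $\omega$, and let $n$ be the optimal worst-case path length in the limit of Theorem 2. The second policy then needs about $n^{1.29}$ transitions and the uniform policy about $n^{3.11}$, whichever estimator and search method are used.

## 5 Conclusion

For bounded $k$-parameter Gibbs classes with mixing time $H$ and unrestricted finite state spaces, the exponent of the path length in average reward search decays as $HM^{-2/k}$, up to absolute constants and polynomial factors. This holds whether the budget $M$ is spent on configurations or on behaviour memory. With one stationary behaviour policy, as in [1], no improvement of the estimator or the optimizer can avoid a worst-case path length exponential in $H$.

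The hard MDPs have exponentially many states, so the lower bounds do not exclude better guarantees for small or structured systems. The exact exponent remains open for controllers with memory, and for several configurations combined with several contexts.
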